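# One step-size schedule for all delays in two-time-scale consensus over clustered networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-time-scale consensus method of Pham, Doan and Nguyen, in which cluster leaders communicate with a uniform constant delay $\tau$. Their step size is chosen using $\tau$. We ask how fast the leaders can settle when they share a sequence of step sizes in $[0,1]$ that is fixed without knowing $\tau$. The settling time is the time needed to halve the distance to a constant consensus, from any starting time and any history.

For doubly stochastic leader matrices with second singular value at most $\delta<1$, we prove that one schedule has settling time $O(\tau^2+\tau/(1-\delta))$ for all delays at once. Neither term can be improved in order, and every constant or periodic schedule needs $\Omega(\tau^3)$ steps. The schedule takes only two prescribed values in $(0,1)$, and it uses the smaller one at an arbitrarily small fraction of the steps. The proof is probabilistic and does not give practical constants.

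## I. Introduction

In a clustered network, communication is quick inside a cluster and delayed between clusters. Pham, Doan and Nguyen [1] proposed a consensus method for this setting. Followers track their leader with a step size $\gamma$, and leaders average delayed values with a step size $\beta$. Building on [2], they obtained an explicit rate when $\beta<1-\delta^{1/\tau}$, so the designer needs a bound on the delay. The recent step-size condition of Naderi, Blondin and Roy [3] for a related iteration also depends on the delay.

The rate in [1] measures the distance to the leaders' *current* average. This average is constant if the initial history is constant. After a disturbance, however, the leaders can agree with each other and still oscillate together, with period close to $\tau$. This common oscillation is what makes an unknown delay expensive.

General rate bounds for consensus with bounded delays appear in [4]. For fixed networks, Tsianos and Rabbat [5] showed that delays increase a Poincaré constant of the augmented Markov chain at most quadratically. Such a constant controls the lazy version of that chain, in which transit times are random, rather than the iteration with exact delays. For exact delays and a fixed step size, the common oscillation lasts a time at least cubic in $\tau$. Cubic times are familiar for nearly periodic Markov chains [6], [7], and we do not claim this order as new for constant step sizes.

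Varying the step size is a natural remedy. Act-and-wait control [8] switches the feedback off for longer than the delay. A resonant modulation of a delay system produces mode locking [9]. Step-size schedules also accelerate gradient descent [10]. The first two mechanisms must be matched to the delay, and we know of no result on one modulation that serves all delays.

**Contribution.** We determine how the best achievable settling time grows with an unknown delay. For a given network satisfying Assumptions 1 and 2 below, and step sizes in $[0,1]$, the results are as follows.

| Leaders' step sizes | Settling time |
|---|---|
| constant, tuned to $\tau$ | $\Theta(\tau)$ |
| constant or periodic, independent of $\tau$ | $\Omega(\tau^3)$ |
| best schedule independent of $\tau$ | $\Theta(\tau^2)$ |

The main result is the upper bound in the last row. For one delay, a train of pulses with period slightly above $\tau$ removes the oscillation in quadratic time. The difficulty is that $\sum_\tau 1/\tau$ diverges, so separate trains for all delays do not fit on the time axis. We choose the periods so that the trains share almost all of their pulses.

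The sharing comes from integers with many prime factors, as in Erdős's multiplication table problem [11], its application to unions of progressions [12], and the sets of Bondarenko and Seip [13]. Our use of the local lemma to handle all periods at once follows an idea of Beck [14].

Section II describes the method and the settling time. Section III contains the results and their proofs, and Section IV concludes.

## II. Two-time-scale consensus with scheduled step sizes

There are $r\ge2$ clusters, each with one leader. States are scalar, and vector states can be treated one coordinate at a time. Let $X(k)\in\mathbb R^r$ collect the leaders' states $x_\ell^a(k)$, and let $X^a(k)$ collect the followers' states in cluster $a$. A *schedule* is a sequence $(\beta_k)_{k\ge0}$ in $[0,1]$. The delay is an integer $\tau\ge1$.

> **Algorithm 1.** At each step $k$, the followers of each cluster $a$ and the leaders update
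> $$X^a(k+1)=(1-\gamma)W^aX^a(k)+\gamma\,x_\ell^a(k)\mathbf 1,\tag{1}$$
> $$X(k+1)=(1-\beta_k)X(k)+\beta_kV(k)X(k-\tau).\tag{2}$$

A constant schedule gives the method of [1]. With the Euclidean norm, the leaders' distance from a constant consensus at time $s$ is
$$E(s)=\min_{c\in\mathbb R}\ \max_{s-\tau\le k\le s}\|X(k)-c\mathbf 1\|.$$
The *settling time* $T(\tau)$ is the least integer $T$ such that $E(s+T)\le E(s)/2$ for every $s\ge0$ and every history $X(s-\tau),\dots,X(s)$. It is infinite if there is no such $T$.

**Remark 1.** Allowing every $s$ and every history makes $T(\tau)$ a recovery time after an unannounced disturbance. The schedule is open loop and common to all leaders. Methods that measure the delay, for instance with time stamps, are outside this model.

## III. Main results

We use the following assumptions, which are weaker than those used in [1].

**Assumption 1.** Each $W^a$ is row stochastic, and $\gamma\in(0,1)$.

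**Assumption 2.** Each $V(k)$ is doubly stochastic, with second singular value at most $\delta<1$.

Under Assumption 2, $E$ is nonincreasing. Put $m=\tau+1$. The leaders' average $y(k)=\mathbf 1^TX(k)/r$ satisfies
$$y(k)=(1-\beta_{k-1})y(k-1)+\beta_{k-1}y(k-m).$$

Reverse time by setting $b_t=\beta_{-t-1}$ for $t<0$, and call the integers *sites*. The *walk* at site $t$ *jumps* to $t+m$ with probability $b_t$, and otherwise *creeps* to $t+1$. Induction on $k\ge s$ gives
$$y(k)=\mathbb E\,y(-Z),\tag{3}$$
where $Z$ is the first site $\ge-s$ visited by the walk started at $-k$. We will make any two walks meet quickly.

Fix $0<\beta_-<\beta_+<1$. Through Theorem 1, all $b_t$ take one of these two values. Call a site *fast* if $b_t=\beta_-$ and *slow* if $b_t=\beta_+$. These words refer to the drift of the walk modulo $m$.

Let $\mu(t)$ be the expected number of creeps from $t$ before the next jump. This number of creeps is stochastically dominated by a geometric variable $\bar G$ of mean $\bar\mu=(1-\beta_-)/\beta_-$. Moreover,
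$$\begin{aligned}\mu(t)&\le\mu_1:=(1-\beta_+)/\beta_- &&\text{if $t$ is slow},\\ \mu(t)&\ge\mu_2:=\textstyle\sum_{i=1}^L(1-\beta_-)^i&&\text{if $t,\dots,t+L-1$ are fast}.\end{aligned}\tag{4}$$
Since $\mu_1<\bar\mu$, we can fix $L$ with $\mu_2>\mu_1$. Define
$$c_0=\frac{\mu_2-\mu_1}3,\quad K=\lceil\bar\mu\rceil+1,\quad\theta=\frac{\min\{1,c_0\}}{1600},\quad\varepsilon=\frac{\min\{1,c_0\}}{72K},\quad\Lambda=\Big\lceil\frac{100}\theta\Big\rceil .$$
With $v_0=(\mu_1+\mu_2)/2$, let $I_S=[v_0-2\theta,v_0-\theta]$ and $I_F=[v_0+\theta,v_0+2\theta]$. Both intervals lie in $[\mu_1+c_0,\mu_2-c_0]$.

The *level* of $m$ is the integer $n$ with $2^n\le m<2^{n+1}$. At level $n$ we write $N=2^n$ and $h=n^2$.

**Definition.** Let $\Omega$ be an interval of length $\Lambda N^2$. Consider two real progressions
$$F_j=F_0+j(m+v_F),\qquad S_j=S_0+j(m+v_S),\qquad v_F\in I_F,\ v_S\in I_S .$$
The *fast track* consists of the *cells* $[F_j,F_j+h)$, and the *slow track* of the cells $[S_j,S_j+h)$, for $j\in\mathbb Z$.

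- A site of $\Omega$ is a *defect* if it is a slow site on the fast track, or a fast site on the slow track and off the fast track.
- A site $t$ is *dirty* if $[t,t+L)$ contains a defect, and *clean* otherwise.
- A *path* is a sequence of sites $t_1,\dots,t_h\in\Omega$ with $t_{i+1}-t_i\ge m$ and $t_h-t_1\le(h-1)m+Kh$.

We call $\Omega$ a *funnel for $m$* if the tracks can be chosen so that every path has at most $\varepsilon h$ dirty sites.

The first lemma shows that the two tracks squeeze walks together.

**Lemma 1.** *Let $m$ be sufficiently large in terms of $\beta_\pm$, and let $\Omega$ be a funnel for $m$. Two independent walks started to the left of $\Omega$ visit a common site of $\Omega$ with probability at least $1/2$.*

*Proof.* The difference $F_j-S_j$ grows by $v_F-v_S\in[2\theta,4\theta]$ per index. We can therefore renumber the progressions so that
$$h/2\le F_0-S_0<h/2+1,\qquad 2m\le F_0-\min\Omega\le5m^2/\theta .$$
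Put $a_j=F_j+h$ and define
$$j_1=\max\{j:F_j-S_j\le h\},\quad j_2=\min\{j:a_j\ge S_{j+1}\},\quad j_3=\max\{j:a_j\le S_{j+1}+h/8\}.$$
For large $m$ we have $h/(9\theta)\le j_1\le h/\theta$ and $j_1<j_2<j_3\le m/\theta$. Also $M:=j_3-j_2\ge h/(33\theta)$.

Consider one walk. Let $Z_0<Z_1<\cdots$ be the sites $\ge F_0-m/2$ at which its jumps land, and write $Z_{j+1}=Z_j+m+G_j$. Given the past, $G_j$ has mean $\mu(Z_j)$ and is dominated by $\bar G$. Let $\xi_j\in[-1,1]$ be determined by the walk up to $Z_j$.

With probability $1-o(1)$ we have $|Z_0-F_0|\le0.6m$, and on every run of at most $h$ consecutive indices below $j_3+2h$,
$$\max G_j\le\varepsilon h,\qquad\sum G_j\le Kh,\qquad\sum\xi_j\big(G_j-\mu(Z_j)\big)\le\varepsilon h .$$
Indeed, conditional exponential moments bound each failure probability by $e^{-cn^2}$ for some $c>0$, and there are $O(mh)$ runs. We work on this event for the three sequences $\xi$ used below.

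These landing sites lie in $\Omega$, and any $h$ consecutive ones form a path. Let $i\le i'\le j_3+1$. Suppose that $v_j\in[v_S,v_F]$ and $\omega_j\le c_0$ satisfy $\xi_j(\mu(Z_j)-v_j)\le-\omega_j$ at every clean $Z_j$ with $i\le j<i'$. At most $\varepsilon(h+i'-i)$ of these sites are dirty, and $|\mu(Z_j)-v_j|\le K$ always. Hence
$$\sum_{j=i}^{i'-1}\xi_j(G_j-v_j)\le-\sum_{j=i}^{i'-1}\omega_j+3K\varepsilon(h+i'-i).\tag{5}$$
If all $\omega_j$ equal $c_0$, the right side is at most $h/24-c_0(i'-i)/2$.

*Step 1: the left edge of the fast track repels the walk.* For $0\le j\le j_1$ let $Y_j=Z_j-F_j$. Take $\xi_j=1$ if $Y_j<0$ and $\xi_j=-1$ otherwise, so that $|Y_j|-|Y_{j+1}|\le\xi_j(G_j-v_F)$.

The interval $[F_j-h/2,F_j)$ is on the slow track only, and $[F_j,F_j+h)$ is on the fast track. So if $|Y_j|\le h/2$ for $i\le j<i'\le j_1$, then (4) and (5) give
$$|Y_{i'}|\ge|Y_i|+c_0(i'-i)/2-h/24 .$$
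Since $c_0j_1/2\ge h$, some $j\le j_1$ has $|Y_j|>h/2$. One step changes $Y_j$ by at most $\varepsilon h$. Applying the inequality after the last such $j$ gives $|Y_{j_1}|\ge h/4$. Also $|Y_{j_1}|\le0.6m+\varepsilon hj_1\le2m/3$.

*Step 2: the walk stays between the tracks.* Let $J_j=[a_j,\max\{a_j,S_{j+1}\}]$. If $Y_{j_1}<0$, lower the indices of the walk by one from now on. In both cases $d_j=\operatorname{dist}(Z_j,J_j)$ starts at a value at most $3h/4$.

For $j_1-1\le j\le j_3$, sites less than $7h/8$ to the left of $J_j$ are on the fast track. Sites at the right endpoint, or less than $7h/8$ beyond it, are on the slow track only. Each endpoint advances by $m+v_j$ for some $v_j\in[v_S,v_F]$, so $|d_{j+1}-d_j|\le\varepsilon h$.

Take $\xi_j=-1$ when $Z_j$ is left of $J_j$, and $\xi_j=1$ otherwise. While $3h/4<d_j<7h/8$, we have $d_{j+1}-d_j=\xi_j(G_j-v_j)$, and (5) applies with $\omega_j=c_0$. Such an excursion cannot exceed $3h/4+\varepsilon h+h/24<7h/8$. Thus $d_j<7h/8$ up to $j=j_3$.

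*Step 3: the walks meet.* For $j_2\le j\le j_3$ we have $J_j=\{a_j\}$. Now let $Y_j=Z_j-a_j$. With $K'=\mathbb E\bar G^2+K^2+1$, the law of large numbers gives $\sum_{j_2\le j<j_3}(G_j-v_F)^2\le K'M$ with probability $1-o(1)$.

Let $Q=\max\{L,24(KL+K')/c_0\}$, $\phi(x)=\sqrt{x^2+Q^2}$ and $\xi_j=\phi'(Y_j)$. At a clean site with $Y_j\notin[-L,0)$, (4) gives $\xi_j(\mu(Z_j)-v_F)\le-c_0|\xi_j|$. If $Y_j\in[-L,0)$, then $|\xi_j|\le L/Q$. So (5) applies with
$$\omega_j=\tfrac12c_0\,\mathbb 1\{|Y_j|>Q\}-KL/Q .$$
Using $\phi''\le1/Q$ and $\phi(Y_{j_3})-\phi(Y_{j_2})\ge-h$, we obtain
$$\frac{c_0}2\,\#\{j_2\le j<j_3:|Y_j|>Q\}\le h+3K\varepsilon(h+M)+\frac{(KL+K')M}Q\le\frac{c_0M}8 .$$

Thus, with probability $1-o(1)$, there are at least $M/2$ indices at which both walks are within $Q$ of $a_j$. At each such index, their next landing sites coincide with conditional probability at least $\beta_-^2(1-\beta_+)^{2Q}$. Since $M\to\infty$, the lemma follows. ∎

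The next lemma lets tracks for different delays share their cells. It gives a sparse set that contains most terms of many progressions, and few terms of unrelated ones. Put $\varepsilon_0=\varepsilon/130$.

**Lemma 2.** *There is a constant $R$ with the following property. For every large $n$ and each of the two types, fast and slow, there exist*

- *a finite set $\mathcal P$ of primes larger than $n^3$, with product $\Pi$, the sets for the two types being disjoint;*
- *a number $\nu_0$ and nonempty sets $\mathcal N\subseteq\mathcal N^+$ of divisors of $\Pi$, with $\mathcal N\subseteq[\nu_0,2\nu_0)$ and $\mathcal N^+\subseteq[\nu_0/R,N^{1/10}]$;*
- *a set $U\subseteq\mathbb Z$ of period $\Pi$;*

*such that the following hold.*

*(a) The density of $U$ is at most $n^{-10}|\mathcal N|/\nu_0$.*

*(b) Let $\nu\in\mathcal N$, and let $z$ be uniform modulo $\Pi/\nu$. With probability at least $1-2^{-h}$, at most $\varepsilon_0h$ of the numbers $\nu(z+j)$, $1\le j\le h$, lie outside $U$.*

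*(c) Let $d\ge1$ have no divisor in $\mathcal N^+$, let $l\le h$, and let $z$ be uniform modulo $\Pi$. With probability at least $1-2^{-l}$, at most $\varepsilon_0l$ of the numbers $z+jd$, $1\le j\le l$, lie in $U$.*

*Proof.* Choose integers $A\ge3$ and $w\ge1$ with
$$2^{24}e^{-(\ln A-1)/2}\le4^{-1/\varepsilon_0},\qquad(\ln A+1)^w/w!\le4^{-1/\varepsilon_0},$$
and set $R=2^w$. *Band $i$* is the set of primes in $(2^i,2^{i+1}]$, and $\Sigma_i$ is the sum of their reciprocals. Let $\mathcal P$ be the union of the bands with
$$A^\sigma\lceil\log_2n\rceil\le i<A^{\sigma+1}\lceil\log_2n\rceil,$$
where $\sigma=1$ for one type and $\sigma=2$ for the other. There are $I=O(\log n)$ such bands.

Mertens' estimate $\sum_{p\le x}1/p=\ln\ln x+\text{const}+o(1)$ gives $\Sigma:=\sum_i\Sigma_i\to\ln A$ and $\max_i\Sigma_i\to0$. By the prime number theorem, each band has at least $q:=\lceil\sqrt n\rceil$ primes. Both facts are in [15].

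Let $\mathcal D$ be the set of products of exactly $q$ distinct primes from each band, and let $\Gamma=\sum_{\nu\in\mathcal D}1/\nu$. The members of $\mathcal D$ are at most $2^{O(\sqrt n\log^2n)}\le N^{1/10}$. They lie in at most $qI+1\le n$ dyadic intervals. So some $\mathcal N=\mathcal D\cap[\nu_0,2\nu_0)$ satisfies $\Gamma\le n|\mathcal N|/\nu_0$. Put $\mathcal N^+=\{\nu\in\mathcal D:\nu\ge\nu_0/R\}$. Let $U$ consist of the integers that are divisible by a member of $\mathcal N$ and by at least $qI+24$ primes of $\mathcal P$.

(a) Let $e_{i,l}$ be the sum of the reciprocals of all products of $l$ distinct primes of band $i$. Then $(l+1)e_{i,l+1}\le\Sigma_ie_{i,l}$ and $\Gamma=\prod_ie_{i,q}$. Summing over nonnegative integers $a_i$ with total $24$, the density of $U$ is at most
$$\sum_{(a_i)}\prod_ie_{i,q+a_i}\le\Gamma\sum_{(a_i)}\prod_i(\Sigma_i/q)^{a_i}\le\Gamma(\Sigma/q)^{24}\le n^{-10}|\mathcal N|/\nu_0 .$$

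(b) Fix $s=\lceil\varepsilon_0h\rceil$ of the indices. Let $\Xi$ count the primes $p\mid\Pi/\nu$ that divide $z+j$ for one of these indices. Since $p>h$, the events being counted are independent, with probabilities $s/p$. The reciprocals of these primes sum to at least $\Sigma-qI/n^3\ge\ln A-1$.

If all $s$ numbers $\nu(z+j)$ lie outside $U$, then $\Xi\le24s$. This has probability at most
$$2^{24s}\,\mathbb E\,2^{-\Xi}\le2^{24s}e^{-s(\ln A-1)/2}\le4^{-h}.$$
There are at most $2^h$ choices of indices.

(c) We define a set $\mathcal Q$ of integers coprime to $d$ such that every $\nu\in\mathcal N$ has a divisor in $\mathcal Q$. If some band contains fewer than $q$ prime factors of $d$, let $\mathcal Q$ be the remaining primes of that band.

Otherwise let $\mathcal Q$ consist of the products of $w$ distinct primes of $\mathcal P$ that do not divide $d$. To check this choice, suppose that $\nu\in\mathcal N$ has fewer than $w$ such prime factors. Replace each of them by an unused prime factor of $d$ from the same band. The result lies in $\mathcal D$, divides $d$, and is at least $2^{-w}\nu$. This contradicts the hypothesis on $d$.

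In both cases $\sum_{g\in\mathcal Q}1/g\le4^{-1/\varepsilon_0}$. Members of $\mathcal Q$ that divide different terms $z+jd$ are coprime, because their prime factors exceed $l$ and do not divide $d$. By the Chinese remainder theorem, $s=\lceil\varepsilon_0l\rceil$ given terms all lie in $U$ with probability at most $4^{-s/\varepsilon_0}\le4^{-l}$. There are at most $2^l$ choices of terms. ∎

We now place funnels for all large delays in a single sequence.

**Lemma 3.** *For every $\eta>0$ there are constants $n_0,C_0$ and a sequence $(b_t)_{t<0}$ in $\{\beta_-,\beta_+\}$ with the following properties.*

*(a) For every $t\ge1$, at most $\eta t$ sites of $[-t,0)$ are fast.*

*(b) For every $m\ge2^{n_0}$, every interval of length $C_0m^2$ in $(-\infty,0)$ contains a funnel for $m$.*

*Proof.* Only levels $n\ge n_0$ are used, and $n_0$ is taken large after all other constants are fixed. Let $D=\lceil10/\varepsilon_0\rceil$, and choose an integer $B$ with $2^B\ge18R/\varepsilon_0$.

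*Step 1: time slots.* Split the integers of level $n$ into $D^2$ *batches*, so that distinct members of a batch satisfy $D\le|m-m'|\le N/D$. Let $\Lambda_n=2D^2\Lambda N^2$. For every $i<0$ with $4^B\mid i+1$, cut the first half of $[i\Lambda_n,(i+1)\Lambda_n)$ into $D^2$ *slots* of length $\Lambda N^2$, one for each batch. The slots have three properties.

- Every interval of length $2\Lambda_{n+B}$ in $(-\infty,0)$ contains a slot for each batch of level $n$.
- Distinct slots whose levels differ by at most $B$ are disjoint. Indeed, for $n<n'\le n+B$, a slot of level $n$ lies in the second half of an interval $[i\Lambda_{n'},(i+1)\Lambda_{n'})$.
- The distance from a slot to $0$ is at least its length.

We will make each slot a funnel for every $m$ in its batch. This requirement, like (a) for a given $t$, involves finitely many $b_t$. By compactness, it suffices to treat the finitely many slots contained in $[-H,0)$, for an arbitrary $H$.

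*Step 2: random tracks.* Fix a level and a type, with the objects of Lemma 2. Let $I_*$ be $I_F$ or $I_S$ according to the type. Consider the multiples of $\theta/(2\nu_0)$ in $[N/(2\nu_0),3N/\nu_0]$. This grid has at most $6N/\theta$ points, all at least $N^{0.9}/2$.

For each $m$ of level $n$ and each $\nu\in\mathcal N$, some grid point $\lambda$ has $\lambda\nu\in m+I_*$, and different $\nu$ give different $\lambda$. A random sample of $\lceil6nN/(\theta|\mathcal N|)\rceil$ grid points misses all these $\lambda$ with probability at most $e^{-n}<1/N$. So there is a set $\mathcal L$ of at most that size that serves every $m$. Assign to each $m$ one pair $(\lambda,\nu)\in\mathcal L\times\mathcal N$ with $\lambda\nu\in m+I_*$. By Lemma 2(a),
$$\sum_{\text{types}}\ \sum_{\lambda\in\mathcal L}\frac{\operatorname{dens}(U)}\lambda\le\frac{48}{\theta n^9}\le n^{-8}.\tag{6}$$

For each slot, each type and each $\lambda\in\mathcal L$, create a *group* with an independent shift $u$, uniform in $[0,\lambda\Pi)$. Its *blocks* are the intervals $[u+\lambda z,u+\lambda z+h)$ with $z\in U$. A block *covers* the sites that lie both in it and in its slot. A fixed interval of length $x$ meets a block of the group with probability at most $(x+h)\operatorname{dens}(U)/\lambda$.

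For $m$ in the batch of the slot, the track of each type has cells starting at $u+\lambda\nu j$, where $(\lambda,\nu)$ is the assigned pair. Its period is $\lambda\nu$. Cell $j$ is a block exactly when $\nu j\in U$.

*Step 3: conflicts.* Say that a period $\alpha$ *resonates* with a group of level $n$ if $|\lambda d-p\alpha|\le2h$ for some integer $1\le p\le h$ and some positive multiple $d$ of a member of that group's $\mathcal N^+$.

Within each slot, apply the following rule for every $m$ in the batch and every fast group $g$ with which the slow period of $m$ resonates. Delete each block of $g$ that meets a block on the slow track of $m$, unless it is a cell of the fast track of the same $m$.

A site covered by no surviving block is declared slow. Otherwise, let $n_*$ be the lowest level of a surviving block that covers it. Among the surviving blocks of level at most $3n_*$ that cover it, keep those of the highest level. Declare the site fast if one of them is fast, and slow otherwise.

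Consider a cell of a track of $m$, in a slot $\Omega$ of level $n$. A group $g$ *hits* the cell in the following cases.

- **(H1)** The group belongs to a slot that meets $\Omega$ and has level in $(n,3n]$, and one of its blocks meets the cell.
- **(H2)** The cell is slow, $g$ is a fast group of $\Omega$ with which the track's period does not resonate, and a block of $g$ meets the cell.
- **(H3)** The cell is fast, and $g$ is a slow group of $\Omega$. The cell meets a block of $g$ on the slow track of some $m'\ne m$ whose period resonates with the cell's group.

Call the cell *spoiled* if it is hit or is not a block. The rules imply:
$$\text{every defect in an unspoiled cell is covered by a block of level}<n/3,\tag{7}$$
where a defect lying on both tracks is assigned to its fast cell. Indeed, without such a block, the site is decided by the surviving blocks of $\Omega$. An unspoiled fast cell survives. The only surviving fast blocks of $\Omega$ that meet an unspoiled slow cell are on the fast track of $m$.

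*Step 4: few cells are spoiled.* A *window* consists of $h$ consecutive cells of a track, the first of which meets $\Omega$. Number the windows from the left end of $\Omega$. There are at most $2N(\Lambda N+2)$ of them. Fix one.

The index of its first cell is uniform modulo $\Pi/\nu$. By Lemma 2(b), at most $\varepsilon_0h$ of its cells fail to be blocks, except with probability $2^{-h}$. Now condition on the shift of the window's group. Its cells start at fixed points $x+j\alpha$, $1\le j\le h$, with $N\le\alpha\le3N$, and different groups hit them independently. We make three estimates.

*(i) Few groups hit the window.* At most two slots of each level $n'\ge n$ meet $\Omega$. By (6), the expected number of groups that hit the window is at most $4h\sum_{n'\ge n}n'^{-6}\le1$. This number therefore exceeds $\varepsilon_0h$ with probability at most $1/\lceil\varepsilon_0h\rceil!\le2^{-h}$.

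*(ii) At most 30 groups hit it more than once.* Take a group of level $n'\in[n,3n]$, and write $N'=2^{n'}$ and $h'=n'^2\le9h$. Let $\mathcal J$ be the set of $j$ for which some integer $z_j$ satisfies $|u+\lambda z_j-x-j\alpha|\le h'$. If the group hits cell $j$, then $j\in\mathcal J$ and $z_j\in U$.

For $i,j,l\in\mathcal J$, the integer $(z_j-z_i)(l-i)-(z_l-z_i)(j-i)$ has absolute value at most $4hh'/\lambda<1$. So if $|\mathcal J|\ge2$, the points $(j,z_j)$ lie on a progression with an integer step $(p,d)$ satisfying
$$1\le p\le h,\qquad1\le d\le7h\nu_0,\qquad|\lambda d-p\alpha|\le2h'.\tag{8}$$
Only $O(h^3\nu_0^2)=O(h^3N'^{0.2})$ grid points $\lambda$ satisfy (8) for some $(p,d)$. For each of them, $\mathcal J$ is nonempty with probability $O(h^2N'^{-0.9})$. Summing over levels, the expected number of groups with $|\mathcal J|\ge2$ is at most $N^{-1/2}$. There are at most $30$ of them, except with probability $N^{-15}$.

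*(iii) A given group hits at most $\varepsilon_0h$ cells, except with probability $2^{-h}$.* In cases (H1) and (H2), condition on $u$ modulo $\lambda$. This determines $\mathcal J$ and $(p,d)$, and leaves the first $z_j$ uniform modulo $\Pi$. We may assume $|\mathcal J|\ge2$.

If $d$ has no divisor in $\mathcal N^+$, apply Lemma 2(c). Otherwise (H2) is excluded by resonance, so we are in case (H1), and $n'>n+B$ by Step 1. Since $\lambda d\ge N'/(2R)$, (8) gives $p\ge2^B/(9R)\ge2/\varepsilon_0$. Hence $|\mathcal J|\le h/p+1\le\varepsilon_0h$.

In case (H3), let $\lambda$ belong to the window's group and $\lambda'$ to the slow group. We claim that at most one track of the slow group resonates with the window's group. Suppose that
$$|\lambda l_i\nu_i-p_i\lambda'\nu_i'|\le2h\qquad(i=1,2),$$
where $\nu_i$ is in the fast set $\mathcal N^+$, $\nu_i'$ is in the slow set $\mathcal N$, and $l_i,p_i$ are positive integers with $p_i\le h$. Then $l_i\le7Rh<n^3$. Eliminating $\lambda$ gives
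$$\lambda'\,|p_1\nu_1'l_2\nu_2-p_2\nu_2'l_1\nu_1|\le4hn^3N^{1/10}<\lambda' .$$
So the two integers are equal. No prime of the slow set $\mathcal P$ divides $p_i$, $l_i$ or $\nu_i$. Therefore $\nu_1'=\nu_2'$, which proves the claim.

Let $\alpha'$ be the period of that one track. It belongs to some $m'\ne m$ in the same batch, so $\Delta=|\alpha-\alpha'|$ lies in $[D-1,N/D+1]$. Cell $j$ meets the track only if $x+j(\alpha-\alpha')$ is within $h$ of a fixed translate of $\alpha'\mathbb Z$. The number of such $j$ is at most
$$\Big(\frac{h\Delta}N+2\Big)\Big(\frac{2h}\Delta+1\Big)\le\frac hD+\frac{4h}{D-1}+3\le\varepsilon_0h .$$
This proves (iii).

At most $N^4$ groups are involved. By (i)–(iii) and a union bound, every window of $\Omega$ has at most $32\varepsilon_0h$ spoiled cells, except with probability $N^{-10}/2$.

*Step 5: all slots at once.* We avoid two kinds of events.

The *slot event* of $\Omega$ occurs if a window has more than $32\varepsilon_0h$ spoiled cells, or if the blocks of $\Omega$ cover more than $n^{-2}|\Omega|$ sites. Before deletion, the groups cover independent numbers of sites. Each number is at most $N^{-1/2}|\Omega|$, and their total mean is at most $n^{-6}|\Omega|$. By Chernoff's bound and Step 4, the slot event has probability at most $N^{-10}$.

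There is a *path event* for each slot, each $m$ in its batch and each path. It occurs if more than $\varepsilon_0h$ of the intervals $[t_i,t_i+L)$ contain a site covered by a block of level $<n/3$, deleted or not. A slot of such a level has length at most $\Lambda N^{2/3}$, so it meets at most one of these intervals. The intervals therefore behave independently. By (6), the event has probability at most $2^h\rho^{\varepsilon_0h}$, where $\rho=L\sum_{n\ge n_0}n^{-6}$. Take $n_0$ so large that $2^{K+3}e\rho^{\varepsilon_0}\le1$.

Regard the shifts of one slot as one random variable. The Lovász local lemma [16] says that all the events can be avoided if there are $x_{\mathcal A}\in[0,1)$ with $\Pr(\mathcal A)\le x_{\mathcal A}\prod(1-x_{\mathcal B})$. The product is over the other events $\mathcal B$ that share a variable with $\mathcal A$.

Give a slot of level $n$ the weight $2^{-n}$. Let $w(\mathcal A)$ be the total weight of the slots on which $\mathcal A$ depends, and set $x_{\mathcal A}=e^{w(\mathcal A)}\Pr(\mathcal A)$. We have $1-x\ge e^{-2x}$ on $[0,1/2]$. So it suffices that the $x_{\mathcal A}$ of the events involving any one slot, of level $n'$, sum to at most $2^{-n'}/2$.

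A slot event has $w(\mathcal A)\le1$, and the given slot meets at most $3\cdot4^{n'-n}$ slots of level $n\le n'$. Slot events thus contribute at most
$$3e\,4^{n'}\sum_{n\ge n'/3}2^{-12n}\le2^{-n'}/4 .$$

A path event depends on at most $2h$ slots of each level, so $w(\mathcal A)\le h$. The given slot is involved in at most $N\cdot h\cdot N\cdot2^{(K+1)h}$ path events of level $n>3n'$. The four factors count the choices of $m$, an index $i$, the site $t_i$ and the gaps of the path. Path events thus contribute at most
$$\sum_{n>3n'}n^24^n2^{-n^2}\le2^{-n'}/4 .$$

Choose shifts for which no event occurs. The defects in the intervals $[t_i,t_i+L)$ of a path lie in at most two windows of each track, and a cell meets at most one of these intervals. By (7), the path has at most $(4\cdot32+1)\varepsilon_0h\le\varepsilon h$ dirty sites. This proves (b).

Finally, the slots that meet $[-t,0)$ lie in $[-2t,0)$. So at most $2t\sum_{n\ge n_0}n^{-2}\le\eta t$ sites of $[-t,0)$ are fast, which proves (a). ∎

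Lemmas 1 and 3 give the main theorem.

**Theorem 1.** *Let $0<\beta_-<\beta_+<1$ and $\eta>0$. There are a schedule with values in $\{\beta_-,\beta_+\}$ and a constant $C$, both depending only on $\beta_-,\beta_+,\eta$, with the following properties. For every $t$, at most $\eta t$ of the first $t$ step sizes equal $\beta_-$. For every network satisfying Assumptions 1 and 2 and every $\tau\ge1$,*
$$T(\tau)\le C\Big(\tau^2+\frac\tau{1-\delta}\Big).\tag{9}$$
*If the leaders' history and the followers' states at time $s$ lie in an interval of length $P$, then all nodes converge to one value $x^*$. At time $s+2t$, each node's distance from $x^*$ is at most*
$$P(1-\gamma)^t+P\sqrt r\;2^{-\lfloor t/T(\tau)\rfloor}.\tag{10}$$

*Proof.* Take the schedule from Lemma 3. Let $\operatorname{osc}(s)$ be the maximum minus the minimum of $y$ on $[s-\tau,s]$.

Let $m$ be large and $k,k'>s+C_0m^2$. The walks from $-k$ and $-k'$ cross a funnel before they reach $-s$. Generate them independently, always advancing the one that is behind, and move them together once they coincide. By Lemma 1, they coincide before $-s$ with probability at least $1/2$. Then (3) gives $|y(k)-y(k')|\le\operatorname{osc}(s)/2$.

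For the finitely many remaining $m$, each of $y(s),\dots,y(s+\tau)$ gives weight at least $(1-\beta_+)^\tau$ to $y(s)$. Hence
$$\operatorname{osc}(s+\tau)\le\big(1-(1-\beta_+)^\tau\big)\operatorname{osc}(s).\tag{11}$$
So for every $\tau$, the oscillation halves within $O(\tau^2)$ steps.

The disagreement $X^\perp=X-y\mathbf 1$ satisfies
$$\|X^\perp(k+1)\|\le(1-\beta_k)\|X^\perp(k)\|+\beta_k\delta\|X^\perp(k-\tau)\|.$$
Put $\kappa=(1-\delta)/(2\tau+2/\beta_-)$. Then $\delta e^{\kappa\tau}\le\sqrt\delta\le(1+\delta)/2$, and so $1-\beta_k+\beta_k\delta e^{\kappa\tau}\le e^{-\kappa}$. The standard induction for delay inequalities gives
$$\|X^\perp(k)\|\le e^{-\kappa(k-s)}\max_{s-\tau\le i\le s}\|X^\perp(i)\|.\tag{12}$$

The quantity $E(s)$ lies between the maximum and the sum of $\sqrt r\operatorname{osc}(s)/2$ and $\max_{s-\tau\le i\le s}\|X^\perp(i)\|$. Both fall by a factor of $4$ within $O(\tau^2+\tau/(1-\delta))$ steps. This proves (9).

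It follows that $X(k)\to x^*\mathbf 1$ for some $x^*$, and that $\|X(k)-x^*\mathbf 1\|\le2E(s+t)$ for $k\ge s+t$. Also $E(s)\le P\sqrt r/2$. All states stay in the initial interval, so iterating (1) from time $s+t$ to time $s+2t$ gives (10). ∎

The next theorem shows that (9) has the optimal order and that aperiodicity is necessary.

**Theorem 2.** *Let Assumption 2 hold, and consider any schedule in $[0,1]$. Below, $c>0$ depends only on the schedule.*

*(a) For all $\tau,\tau'\ge1$, we have $T(\tau)\ge c\tau^2$ and $T(\tau)T(\tau')\ge\tau^2/64$.*

*(b) If $V(k)=\delta I+(1-\delta)\mathbf 1\mathbf 1^T/r$ for all $k$, then $T(\tau)\ge\tau/(4(1-\delta))$.*

*(c) If the schedule is periodic, then $T(\tau)\ge c\tau^3$ for all $\tau\ge1$.*

*Proof.* Write $T=T(\tau)$, and assume that it is finite. First take a constant history $e\perp\mathbf 1$ with $\|e\|=1$. Then $E$ equals $1$ for the next $\tau$ steps, so $T\ge m$.

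(a) Let $T_0$ be the least integer with $\prod_{k=s}^{s+T_0-1}(1-\beta_k)\le3/4$ for all $s$. For the history $e$, the vector $X(s+T)$ is orthogonal to $\mathbf 1$ and has norm at least $2\prod_{k=s}^{s+T-1}(1-\beta_k)-1$. Hence $T_0$ is finite and $T_0\le T$. The same argument gives $T_0\le T(\tau')$ for every $\tau'$. A run of creeps therefore has conditional mean at most $T_0\sum_{i\ge0}(3/4)^i=4T_0$.

Now take $s=0$ and the history $X(k)=f(k)\mathbf 1$, where $f(k)=\operatorname{dist}(k,m\mathbb Z)$. A jump preserves $f$, and a creep changes it by at most one. For $k\le T$, the walk in (3) makes at most $\lceil T/m\rceil\le2T/m$ runs of creeps. Thus $|y(k)-f(k)|\le8TT_0/m$, and
$$\lfloor m/2\rfloor-16TT_0/m\le\operatorname{osc}(T)\le\tfrac12\lfloor m/2\rfloor .$$
This gives $TT_0\ge\tau^2/64$, which proves both statements.

(b) For the history $e$ at $s=0$, we have $X(T)=\mathbb E[\delta^J]\,e$, where $J\le2T/m$ counts the jumps of the walk in (3). Hence $1/2\ge1-2T(1-\delta)/m$.

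(c) Let the period be $q$, and extend $b_t$ periodically to $\mathbb Z$. The schedule is not identically zero, since $T$ is finite. Let $Z_j$ be the $j$th landing site of a walk from $Z_0=t$, and let $f_j(t)=\mathbb EZ_j$.

Draw each landing site from its inverse distribution function, using the same uniform variables for all starting points. Each map $Z_j\mapsto Z_{j+1}$ is then nondecreasing and commutes with translation by $q$. Therefore
$$f_j(t+q)=f_j(t)+q,\qquad|f_j(t)-f_j(t')|\le|t-t'|+q .$$
Runs of creeps have uniformly bounded second moments. So the increments of the martingale $f_{J-j}(Z_j)$ have variance at most a constant $C_1$ that depends only on the schedule. It follows that $\operatorname{Var}Z_J\le C_1J$.

For large $m$, take $J=\lfloor m^2/(1000C_1)\rfloor$. Choose $t$ and $t'$ with $f_J(t)$ within $q$ of $m/4$ and $f_J(t')$ within $q$ of $3m/4$. By Chebyshev's inequality, the walk from $t$ has $Z_J\in[0,m/2)$ with probability at least $0.9$. The same holds for $t'$ and $[m/2,m)$. On these events $Z_J$ is the first nonnegative site visited. Also $-t,-t'\ge(J-1)m$.

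Take the history $X(-z)=\mathbf 1$ for $0\le z<m/2$, and $X(-z)=0$ for $m/2\le z<m$. By (3), $y(-t)\ge0.9$ and $y(-t')\le0.1$. All values of $y$ from time $T$ on lie in an interval of length $1/2$, so $T>(J-1)m$. Small $m$ are covered by decreasing $c$. ∎

**Remark 2.**

1. If $\tau$ is known, take $\beta_k=1/(\tau+1)$. Estimates (11) and (12) hold with this value in place of $\beta_\pm$ and give $T(\tau)=O(\tau/(1-\delta))$. For fixed $\delta$, not knowing the delay therefore costs a factor of order $\tau$. When $\tau\le1/(1-\delta)$, it costs only a constant factor in the worst case over networks.
2. The schedule of Theorem 1 agrees with the constant schedule $\beta_+$ at all but a fraction $\eta$ of the steps. By Theorem 2(c), these few changes lower the settling time from at least cubic to quadratic.
3. The quadratic term comes only from the common oscillation. For a constant history, $y$ is constant and (12) alone gives the leaders' rate.

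## IV. Conclusions and future work

Under a uniform constant delay and doubly stochastic leader matrices with a spectral gap, the best open-loop schedule in $[0,1]$ that is independent of the delay has settling time of order $\tau^2+\tau/(1-\delta)$ in the worst case over networks. Two step sizes suffice to attain this order, and no periodic schedule attains it.

The construction improves on a constant step size only at extremely large delays, so we report no simulations. It remains open to find a simple explicit schedule with moderate constants. It is also open whether the quadratic bound survives when the leaders read the schedule with different clock offsets.
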